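# Optimal Saddle Point Optimization with an Approximate Minimization Oracle of Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Akimoto (2021) approaches $\min_x\max_y f(x,y)$ through an oracle that reduces the error of a minimization problem by a factor $\epsilon<1$. We determine how many calls to such an oracle are needed when $f$ is strongly convex–concave with interaction strength $\sigma\ge1$ and the oracle's error is measured in function value. No smoothness in $x$ or in $y$ is assumed. We first show that Akimoto's iteration converges on the whole class if and only if its learning rate lies below an explicit threshold, which is positive only when $\epsilon<1/(1+\sigma^2)$. We then give a look-ahead iteration that works for every $\epsilon<1$ and reduces the suboptimality error by a factor $\tau$ in
$$O\Big(\frac{\sigma}{1-\epsilon}\log\frac1\tau\Big)$$
calls. A lower bound for all randomized algorithms matches this count in all three parameters. If the oracle's error is measured in distance, the bounds match up to a factor logarithmic in $\sigma$. A derivative-free adaptation of the learning rate attains the optimal count without knowing $\sigma$.

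## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y),\tag{1}$$
where $f$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The interaction between the variables is measured by $\sigma=L_{xy}/\sqrt{\mu_x\mu_y}$, where $L_{xy}$ bounds the mixed second derivative. In simulation-based robust optimization, often the only available tool is a solver that improves one variable while the other is fixed.

First-order approaches can achieve a linear dependence on the interaction, and cannot do better [12]. Wang and Li [10] use nested proximal loops and lose logarithmic factors. Luo, Rodomanov and Stich [4] attain an optimal number of communication rounds on convex–concave problems. Both methods regularize the subproblems and evaluate gradients.

Approaches based on exact best responses need no gradients. Hofbauer and Sorin [3] showed that the duality gap decays exponentially under continuous-time best response dynamics. For bilinear interaction, Zhao and Zhu [13] obtained the factor $1-1/(4\sigma^2)$ per discrete step. Acceleration for bilinear interaction goes back to Nesterov's excessive gap technique [6]; see also Wang and Abernethy [9]. A linear dependence on $\sigma$ is therefore expected when subproblems are solved accurately. The question here is what happens when they are solved crudely.

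The oracle-based approach of Akimoto [1] moves toward approximate best responses with a learning rate $\eta$. The main theorem of [1] asserts global linear convergence when the Jacobians of the best response maps stay within a distance $\delta<1$ of constant matrices. Akimoto, Miyauchi and Maki [2], the work closest to ours, measure the oracle's error in function value. They give sufficient conditions for linear convergence on smooth strongly convex–concave functions, in terms of two-sided bounds on the Hessian. The iteration in both papers needs order $\sigma^2\log(1/\tau)$ steps, even with an exact oracle.

This paper makes three contributions.

1. **The exact range of learning rates for the iteration of [1, 2]** (Theorem 1). It involves neither $\delta$ nor a smoothness constant. It also shows that the condition printed in [1] needs correction when $\epsilon>0$.
2. **The optimal oracle complexity** (Theorems 2 and 3). A look-ahead iteration with warm starts needs $O(\sigma(1-\epsilon)^{-1}\log(1/\tau))$ calls, for general interaction and with no logarithmic overhead for inexactness. No randomized algorithm does better. In particular, the cost of interaction and the cost of a weak oracle necessarily multiply.
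3. **A learning rate adaptation with the same guarantee** (Theorem 4). The adaptation mechanisms in [1, 2] are heuristic.

## 2 Formulation

**Notation.** The sets $\mathcal X\subseteq\mathbb R^m$ and $\mathcal Y\subseteq\mathbb R^n$ are nonempty, closed and convex. Each space carries an arbitrary norm. For $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, put $\|z\|^2=\|x\|^2+\|y\|^2$. Throughout,
$$\epsilon\in[0,1),\qquad \rho=\sqrt\epsilon,\qquad c_0=\sqrt{1-\epsilon},\qquad\kappa=1+\sigma^2.$$

**Convex–concave Function.** A function $g$ is 1-strongly convex if, for all $\alpha\in[0,1]$,
$$g((1-\alpha)u+\alpha u')\le(1-\alpha)g(u)+\alpha g(u')-\tfrac12\alpha(1-\alpha)\|u-u'\|^2.$$
Let $\mathcal F_\sigma$ be the class of continuous $f:\mathcal Z\to\mathbb R$ such that every $f(\cdot,y)$ and every $-f(x,\cdot)$ is 1-strongly convex and
$$|f(x,y)-f(x',y)-f(x,y')+f(x',y')|\le\sigma\|x-x'\|\,\|y-y'\|.\tag{2}$$
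Scaling the Euclidean norms by $\sqrt{\mu_x}$ and $\sqrt{\mu_y}$ gives the $\sigma$ of the introduction. The class grows with $\sigma$, so upper bounds stated for $\sigma\ge1$ cover weaker interaction too.

**Suboptimality Error.** Every $f\in\mathcal F_\sigma$ has a unique saddle point $z^*$. For $z=(x,y)$ and $w=(u,v)$, define the Nikaido–Isoda function, the best response and the suboptimality error by
$$\Phi(z,w)=f(x,v)-f(u,y),\qquad B(z)=\operatorname*{argmax}_{w\in\mathcal Z}\Phi(z,w),\qquad G(z)=\Phi(z,B(z)).$$
The function $\Phi$ is 1-strongly convex in $z$ and 1-strongly concave in $w$, and $\Phi(z,z)=0$. Moreover,
$$G(z)\ge\Phi(z,z^*)\ge\tfrac12\|z-z^*\|^2.\tag{3}$$
We measure the error of $w$ as a response to $z$ by
$$r(z,w)=\sqrt{2G(z)-2\Phi(z,w)}.$$
Thus $r(z,w)^2/2$ is the sum of the errors of $u$ and $v$ in minimizing $f(\cdot,y)$ and $-f(x,\cdot)$, and $r(z,z)^2=2G(z)$.

## 3 Algorithm

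**Approximate Minimization Oracle.** An oracle receives a function $g$, with minimizer $\hat u$, and a feasible starting point $u$. It returns a feasible point $u'$ satisfying one of
$$g(u')-g(\hat u)\le\epsilon\,(g(u)-g(\hat u)),\tag{V}$$
$$\|u'-\hat u\|^2\le\epsilon\,\|u-\hat u\|^2.\tag{D}$$
Condition (V) is the type used in [2], and (D) is the type used in [1]. The answer is otherwise arbitrary and may depend on the entire past of the run.

For $q=(x,y)$ and $w=(u,v)$, let $M^k(q,w)$ be the result of $k$ chained calls on $f(\cdot,y)$ starting from $u$, and $k$ chained calls on $-f(x,\cdot)$ starting from $v$. Conditions (V) and (D) give, respectively,
$$r(q,M^k(q,w))\le\rho^k r(q,w),\qquad\|M^k(q,w)-B(q)\|\le\rho^k\|w-B(q)\|.\tag{4}$$

**Oracle-based Saddle Point Optimization.** The iteration of [1, 2] is
$$z_{t+1}=(1-\eta)z_t+\eta M^1(z_t,z_t).\tag{5}$$

**Look-ahead Iteration.** Put $\beta=1-\eta$ and $w_0=z_0$. For $t\ge1$, compute
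$$\begin{aligned}q_t&=\beta^2z_{t-1}+(1-\beta^2)w_{t-1},\\ w_t&=M^k(q_t,w_{t-1}),\\ z_t&=\beta z_{t-1}+\eta w_t.\end{aligned}\tag{6}$$
The output at time $t\ge0$ is $p_t=\beta z_t+\eta w_t$. All these points are feasible.

There are two changes from (5). The oracle resumes from its previous answer. It also responds to $q_t$, the point the iterate would reach in two steps if that answer stayed fixed. Responding to a prediction is an old idea [7, 8, 9]. Here, the additional step of look-ahead lets the progress made inside the oracle pay for the error that the oracle leaves behind.

## 4 Convergence Analysis

All proofs are in Appendix A.

### 4.1 Global Linear Convergence

Define
$$\bar\eta=\frac{2(1-\sqrt{\epsilon\kappa})}{\kappa(1-\epsilon)},\qquad\gamma=\sqrt{(1-\eta)^2+\eta^2\sigma^2}+\eta\sqrt{\epsilon\kappa}.$$

**Theorem 1.** *Consider iteration (5) with $\eta>0$.*

*(a) Let $f\in\mathcal F_\sigma$ and let the oracle satisfy (V). If $\eta<\bar\eta$ and $\eta\le1/(1+\rho)$, then $G(z_t)\le\Gamma^tG(z_0)$ for every $z_0$, where*
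$$\Gamma=\max\{\gamma^2,\ 1-\eta c_0(c_0-\sigma\rho)\}<1.$$

*(b) There are a quadratic $f\in\mathcal F_\sigma$ on $\mathbb R^2\times\mathbb R^2$, an oracle satisfying both (V) and (D), and $z_0\ne z^*$ such that $G(z_t)=\gamma^{2t}G(z_0)$. If $\eta\ge\bar\eta$, then $\gamma\ge1$.*

*For $\sigma\ge1$ we have $\bar\eta\le1/(1+\rho)$. In that case (5) converges for all $f\in\mathcal F_\sigma$, all oracles satisfying (V) and all $z_0$ if and only if $\eta<\bar\eta$.*

### 4.2 Accelerated Linear Convergence

**Theorem 2.** *Let $\sigma\ge1$ and $f\in\mathcal F_\sigma$. Consider iteration (6) with $0<\eta\le1/(20\sigma)$.*

*(a) If the oracle satisfies (V) and $\epsilon^k\le1/16$, then*
$$G(p_t)\le2(1-\eta)^tG(z_0).$$
*If (V) holds only in conditional expectation given the past, the same bound holds for $\mathbb E\,G(p_t)$.*

*(b) If the oracle satisfies (D) and $\epsilon^k\le(12\sigma)^{-2}$, then*
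$$\|p_t-z^*\|^2\le(1-\eta/2)^t\min\Big\{9G(z_0),\ \frac{36\sigma^2}{\eta}\|z_0-z^*\|^2\Big\}.$$

One may take $k=\lceil3/(1-\epsilon)\rceil$ in (a) and $k=\lceil2\log(12\sigma)/(1-\epsilon)\rceil$ in (b).

### 4.3 Lower Bound

An *algorithm* is any adaptive, possibly randomized, procedure that accesses $f$ in two ways. It may evaluate $f$. It may also call the oracle, from any starting point, on any $f(\cdot,y)$ or $-f(x,\cdot)$, with an optional proximal term $\frac\mu2\|\cdot-u_0\|^2$, $\mu\ge0$.

**Theorem 3.** *Let $\sigma\ge1$, $\epsilon\in[0,1)$ and $T,T'\in\mathbb N$. There are dimensions $m,n$ with the following property. For every algorithm that makes at most $T$ oracle calls and $T'$ evaluations, there are*

- *a quadratic $f\in\mathcal F_\sigma$ on Euclidean $\mathbb R^m\times\mathbb R^n$, with Hessian blocks $H_{x,x}=I$ and $H_{y,y}=-I$ and with $G(0)=1/2$, and*
- *an oracle satisfying both (V) and (D),*

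*such that with probability at least $0.99$ the output $z$ satisfies*
$$G(z)\ge\tfrac12\|z-z^*\|^2\ge\frac1{10}\exp\Big(-\frac{10(1-\epsilon)T}{\sigma}\Big)G(0).$$

Theorems 2(a) and 3 together give the main result.

**Corollary.** *Let $\sigma\ge1$, $\epsilon\in[0,1)$ and $0<\tau\le1/100$. Let $T^*$ be the least number of calls to an oracle satisfying (V) that guarantees $G(z)\le\tau G(z_0)$ on $\mathcal F_\sigma$ with probability at least $1/2$, with budgets independent of the dimension. Then*
$$\frac1{20}\cdot\frac{\sigma}{1-\epsilon}\log\frac1\tau\ \le\ T^*\ \le\ 200\cdot\frac{\sigma}{1-\epsilon}\log\frac1\tau.$$

Indeed, (6) uses $2k\lceil20\sigma\log(2/\tau)\rceil$ calls with $k\le4/(1-\epsilon)$. For the lower bound, use $\log(1/(10\tau))\ge\frac12\log(1/\tau)$.

### 4.4 Discussion

For a quadratic $f$, take the norms induced by $H_{x,x}$ and $-H_{y,y}$. Then $f\in\mathcal F_{\bar\sigma}$, where $\bar\sigma$ is the constant of [1]. At $\epsilon=0$, Theorem 1 extends the threshold $2/(1+\sigma^2)$ and the best factor $\sigma^2/(1+\sigma^2)$, found there for quadratics, to all of $\mathcal F_\sigma$ with $\sigma\ge1$. Condition (2) replaces $\delta<1$. The two assumptions are not nested, but (2) holds whenever the mixed derivative is bounded. This includes the test function with $\delta>1$ for which [1] observed convergence experimentally.

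For $\epsilon>0$, Theorem 1 of [1] does not hold as printed. With $\bar\sigma=1$, $\delta=0$ and $\epsilon=1/2$, it asserts convergence for $\eta<4/7$. The example in Theorem 1(b) meets its hypotheses and diverges for every $\eta>0$. The proof in [1] bounds the relative error of the oracle by $\epsilon$ instead of $\sqrt\epsilon$. It also applies that error to $z_t-z^*$ instead of $z_t-B(z_t)$.

Since $\gamma^2\ge\sigma^2/(1+\sigma^2)$, iteration (5) needs at least $\sigma^2\log(1/\tau)$ steps in the worst case. It also needs $\epsilon<1/(1+\sigma^2)$. Theorem 2(a) removes both limitations, which no sharper analysis of (5) could do.

The two oracle conditions are closely related on smooth problems. Suppose the problem is unconstrained and Euclidean, and that $f(\cdot,y)$ and $f(x,\cdot)$ have $\chi$-Lipschitz gradients. Then $k$ chained calls satisfying (D) satisfy (V) with factor $\chi\epsilon^k$. Theorem 1(a) therefore applies with $\chi\epsilon$ in place of $\epsilon$. The hard instance has $\chi=1$, so the order in the Corollary is also exact for (D) when $\chi$ is bounded.

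Finally, (D) may hold in other norms, such as those used in [1]. If their squared distortion relative to ours is $\chi'$, then Theorem 2(b) applies as soon as $\chi'\epsilon^k\le(12\sigma)^{-2}$.

## 5 Learning Rate Adaptation

Iteration (6) does not use the norms, and it uses $\sigma$ only to set $\eta$. To remove this dependence, we combine the estimate of $G$ from [1] with the standard device of restarting and halving.

Assume (V) and $\epsilon^k\le1/16$. By (4), the computable quantity $F(z)=\Phi(z,M^k(z,z))$ satisfies
$$\tfrac{15}{16}G(z)\le F(z)\le G(z).\tag{7}$$
Start with $z=z_0$ and $\eta=1/20$, store $F(z)$, and repeat the following trial.

1. Run (6) from $z$ for $2/\eta$ steps. Call the output $p$ and compute $F(p)$.
2. If $F(p)\le F(z)/2$, accept: replace $z$ and its stored value by $p$ and $F(p)$. Otherwise halve $\eta$.

**Theorem 4.** *Let $f\in\mathcal F_\sigma$ for some $\sigma\ge1$ and some pair of norms. The $j$-th acceptance occurs within $166k\sigma(j+1)$ oracle calls, and then $G(z)\le\frac{16}{15}2^{-j}G(z_0)$. Each trial evaluates $f$ twice outside the oracle.*

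## 6 Summary and Final Remarks

We found the exact range of learning rates for iteration (5) when $\sigma\ge1$. We also showed that the oracle complexity of (1) under (V) is $\Theta(\sigma(1-\epsilon)^{-1}\log(1/\tau))$, and that this order is attainable without knowing $\sigma$. The constants were not optimized, and we report no experiments.

Three questions remain open. (I) Under (D) without smoothness, the upper and lower bounds differ by a factor logarithmic in $\sigma$. (II) Our bounds are not claimed to be sharp for $\sigma<1$. (III) The adaptation mechanism needs an upper bound on $\epsilon$ in order to choose $k$.

## A Proofs

The upper bounds rest on the following lemma.

**Lemma 5.** *For $f\in\mathcal F_\sigma$ and $z,z',w,w'\in\mathcal Z$:*

*(i) $\|w-w'\|\le r(z,w)+r(z,w')$.*

*(ii) $|\Phi(z,w)-\Phi(z',w)-\Phi(z,w')+\Phi(z',w')|\le\sigma\|z-z'\|\,\|w-w'\|$.*

*(iii) $r(z',w)\le r(z,w)+\sigma\|z-z'\|$.*

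*Proof.* Strong concavity gives $\|w-B(z)\|\le r(z,w)$, and (i) follows by the triangle inequality.

By (2), the left side of (ii) is at most $\sigma(\|x-x'\|\|v-v'\|+\|u-u'\|\|y-y'\|)$. The Cauchy–Schwarz inequality gives (ii).

For (iii), take $w'=B(z')$, and put $a=r(z,w)$, $b=r(z,w')$ and $d=\sigma\|z-z'\|$. By (ii) and (i),
$$r(z',w)^2=2\Phi(z',w')-2\Phi(z',w)\le a^2-b^2+2d(a+b)\le(a+d)^2.\qquad\square$$

### A.1 Proof of Theorem 1

First note that $\bar\eta\le2/(\kappa(1+\rho))$, which is at most $1/(1+\rho)$ when $\sigma\ge1$. The inequality $\gamma<1$ is equivalent to the pair
$$\eta\rho\sqrt\kappa<1,\qquad1-2\eta+\kappa\eta^2<(1-\eta\rho\sqrt\kappa)^2.$$
The second rearranges to $\eta<\bar\eta$. It implies the first, by the bound on $\bar\eta$. Hence $\gamma<1$ if and only if $\eta<\bar\eta$. In that case $\epsilon\kappa<1$, that is, $\sigma\rho<c_0$, and so $\Gamma<1$.

**Part (a).** Write $z=z_t$, $z_+=z_{t+1}$, $w=M^1(z,z)$ and $R=r(z,z)$. If $R=0$, then $w=z=z^*$, so assume $R>0$. Put $D=\|w-z\|/R$. We have $r(z,w)\le\rho R$, and Lemma 5(i) gives $D\le1+\rho$.

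We begin with a general estimate. Suppose $z_+=z+\theta(\tilde w-z)$ for some $\tilde w\in\mathcal Z$ and $\theta\in[0,1]$. Suppose also that $\|\tilde w-z\|=cR$ and $\tilde r:=r(z,\tilde w)\le sR$. Strong convexity of $\Phi(\cdot,\tilde w)$ and Lemma 5(iii) give
$$\begin{aligned}2G(z_+)&=2\Phi(z_+,\tilde w)+r(z_+,\tilde w)^2\\&\le(1-\theta)(R^2-\tilde r^2)-\theta(1-\theta)c^2R^2+(\tilde r+\sigma\theta cR)^2.\end{aligned}$$
The right side is nondecreasing in $\tilde r\ge0$. Therefore
$$G(z_+)/G(z)\le1-\theta(1-s^2+c^2-2\sigma sc)+\kappa\theta^2c^2.\tag{8}$$

*Case $D\ge c_0$.* Let $\alpha=(c_0^2+D^2)/(2D^2)$. Since $c_0\le D\le1+\rho$, we have $\eta\le1/(1+\rho)\le\alpha\le1$. Take $\tilde w=z+\alpha(w-z)$, $\theta=\eta/\alpha$ and $c=\alpha D$. Strong concavity gives
$$2\Phi(z,\tilde w)/R^2\ge\alpha c_0^2+\alpha(1-\alpha)D^2=c^2.$$
So $c\le1$, and we may take $s=\sqrt{1-c^2}$. In terms of the complex number $d=D(c+is)$, the right side of (8) is
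$$1-2\eta D(c-\sigma s)+\kappa\eta^2D^2=|1-\eta(1+i\sigma)d|^2.\tag{9}$$
Now $|d-1|^2=D^2-2\alpha D^2+1=\rho^2$. By the triangle inequality, (9) is at most
$$\big(|1-\eta(1+i\sigma)|+\eta\rho\sqrt\kappa\big)^2=\gamma^2.$$

*Case $D<c_0$.* Use (8) with $\tilde w=w$, $\theta=\eta$, $c=D$ and $s=\rho$. Its right side is $1-\eta P(D)$, where
$$P(D)=c_0^2-2\sigma\rho D+(1-\kappa\eta)D^2.$$
With $a=D/c_0\in[0,1)$,
$$P(D)=(1-a)^2c_0^2+2a(1-a)\,c_0(c_0-\sigma\rho)+a^2P(c_0).$$
The three weights sum to one, so $P(D)\ge\min\{c_0(c_0-\sigma\rho),P(c_0)\}$. Finally, $1-\eta P(c_0)$ is expression (9) with $D=c=c_0$ and $s=\rho$, so it is at most $\gamma^2$.

In both cases $G(z_+)\le\Gamma G(z)$.

**Part (b).** Identify $\mathbb R^2$ with $\mathbb C$, and let
$$f(x,y)=\tfrac12|x|^2+\sigma\operatorname{Re}(x\bar y)-\tfrac12|y|^2.$$
Then $B(x,y)=(-\sigma y,\sigma x)$ and $G(z)=\kappa\|z\|^2/2$.

Choose $d$ on the circle $|d-1|=\rho$ so that $|1-\eta(1+i\sigma)d|=\gamma$. Let the oracle return $u'=u+d(\hat u-u)$. Then $u'-\hat u=(1-d)(u-\hat u)$, so (V) and (D) both hold.

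On the subspace $y=ix$ we have $B(z)=-i\sigma z$. Starting from $z_0=(1,i)$, each step of (5) therefore multiplies $z_t$ by $1-\eta(1+i\sigma)d$. $\square$

### A.2 Proof of Theorem 2

The next lemma does not depend on how the responses are produced.

**Lemma 6.** *Let $\sigma\ge1$, $f\in\mathcal F_\sigma$ and $0<\eta\le1/(20\sigma)$. Let $w_0=z_0,w_1,w_2,\dots$ be any points of $\mathcal Z$, and define $q_t,z_t,p_t$ from them as in Section 3. Put*
$$V_t=\Phi(z_t,w_t)+r(p_t,w_t)^2/\beta.$$
*Then $\beta V_0=2G(z_0)$ and $0\le G(p_t)\le\beta V_t$. For $t\ge1$, with $a=r(q_t,w_{t-1})$ and $b=r(q_t,w_t)$,*
$$V_t\le\beta V_{t-1}-\tfrac15(a^2-16b^2).\tag{10}$$

*Proof.* Write $E_t=\Phi(z_t,w_t)$ and $s_t=r(p_t,w_t)$. The formula for $V_0$ follows from $p_0=w_0=z_0$. Convexity and $\Phi(w_t,w_t)=0$ give
$$\Phi(p_t,w_t)\le\beta E_t.\tag{11}$$
Hence $G(p_t)=\Phi(p_t,w_t)+s_t^2/2\le\beta V_t$.

Let $\Delta=w_t-w_{t-1}$. Lemma 5(i) gives $\|\Delta\|\le a+b$. The definitions give
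$$(1+\beta)z_t=\beta z_{t-1}+p_t,\qquad z_t-p_{t-1}=\eta\Delta,\qquad p_t-q_t=(1-\beta^2)\Delta.\tag{12}$$
By the first identity and convexity,
$$(1+\beta)\Phi(z_t,w_{t-1})-\Phi(p_t,w_{t-1})\le\beta E_{t-1}.$$
Let $\psi=\Phi(\cdot,w_t)-\Phi(\cdot,w_{t-1})$. Using (11) and then the last inequality,
$$\begin{aligned}E_t&\le(1+\beta)\Phi(z_t,w_t)-\Phi(p_t,w_t)\\&\le\beta E_{t-1}+(1+\beta)\psi(z_t)-\psi(p_t).\end{aligned}\tag{13}$$

By the definition of $r$, we have $\psi(p_{t-1})\le s_{t-1}^2/2$ and $\psi(q_t)=(a^2-b^2)/2$. Also $\sigma\eta\le1/20$ and $\sigma(1-\beta^2)\le1/10$. Parts (ii) and (iii) of Lemma 5, with the last two identities in (12), yield
$$\psi(z_t)\le\frac{s_{t-1}^2}2+\frac{(a+b)^2}{20},\qquad\psi(p_t)\ge\frac{a^2-b^2}2-\frac{(a+b)^2}{10},\qquad s_t\le b+\frac{a+b}{10}.$$
Combine these with (13), using $1+\beta\le2$ and $1/\beta\le20/19$:
$$\begin{aligned}V_t-\beta V_{t-1}&\le-\frac{a^2-b^2}2+\frac{(a+b)^2}5+\frac{(a+11b)^2}{95}\\&=\frac{-55a^2+120ab+375b^2}{190}.\end{aligned}$$
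Since $120ab\le17a^2+233b^2$, this is at most $(-38a^2+608b^2)/190$, which is (10). $\square$

**Part (a).** By (4), $16b^2\le a^2$ at every step. Thus $V_t\le\beta V_{t-1}$, and $G(p_t)\le\beta^{t+1}V_0=2\beta^tG(z_0)$.

In the stochastic case, $a$ is determined by the past and $16\,\mathbb E[b^2\mid\text{past}]\le a^2$. Taking conditional expectations in (10) gives the same bound for $\mathbb E\,G(p_t)$.

**Part (b).** Without smoothness, distance does not control function values. We therefore apply Lemma 6 to an auxiliary sequence.

Choose $z_0'=w_0'\in\{z_0,z^*\}$. For $t\ge1$ let $w_t'=B(q_t)$, the exact response to the actual query. Define $q_t',z_t',p_t',V_t'$ from this sequence, and put
$$\xi_t=\|z_t-z_t'\|,\qquad\omega_t=\|w_t-w_t'\|,\qquad a=r(q_t',w_{t-1}'),\qquad b=r(q_t',w_t').$$

We need three estimates. Convexity of the squared norm gives
$$\xi_t^2\le\beta\xi_{t-1}^2+\eta\omega_t^2.$$
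Since $r(q_t,w_t')=0$, Lemma 5(iii) and the same convexity give
$$b^2\le\sigma^2\|q_t-q_t'\|^2\le\sigma^2(\xi_{t-1}^2+\omega_{t-1}^2/10).$$
By (4) and Lemma 5(i), $\omega_t\le\|w_{t-1}-w_t'\|/(12\sigma)\le(\omega_{t-1}+a+b)/(12\sigma)$. Hence
$$9\sigma^2\omega_t^2\le\tfrac15(\omega_{t-1}^2+a^2+b^2).$$

Let $W_t=V_t'+8\sigma^2\xi_t^2/\eta+\sigma^2\omega_t^2$, a sum of nonnegative terms. The three estimates and (10) give
$$\begin{aligned}W_t&\le\beta V_{t-1}'-\tfrac15a^2+\tfrac{16}5b^2+\frac{8\beta\sigma^2}\eta\xi_{t-1}^2+9\sigma^2\omega_t^2\\&\le\beta V_{t-1}'+4b^2+\frac{8\beta\sigma^2}\eta\xi_{t-1}^2+\tfrac15\omega_{t-1}^2\\&\le\beta V_{t-1}'+\Big(1-\frac\eta2\Big)\frac{8\sigma^2}\eta\xi_{t-1}^2+\tfrac35\sigma^2\omega_{t-1}^2\\&\le(1-\eta/2)W_{t-1}.\end{aligned}$$
By (3),
$$\|p_t-z^*\|^2\le4G(p_t')+2\|p_t-p_t'\|^2\le4V_t'+2\xi_t^2+2\omega_t^2\le4W_t.$$
The choice $z_0'=z_0$ gives $4W_0=8G(z_0)/\beta\le9G(z_0)$. The choice $z_0'=z^*$ gives $4W_0\le36\sigma^2\|z_0-z^*\|^2/\eta$. $\square$

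### A.3 Proof of Theorem 3

We start from the classical chain quadratic [5, 12] and place it along the discrete Laguerre basis with parameter $\rho$. In the standard basis, best responses then have geometric tails of ratio $\rho$. Revealing a single further coordinate is therefore a valid oracle answer. Random rotations, as in [11], hide the remaining coordinates.

**Step 1: the chain.** Identify a real sequence $a\in\ell^2$ with the series $a(\zeta)=\sum_{j\ge0}a_j\zeta^j$. Let $\mathcal P_t$ be the space of polynomials of degree less than $t$, with $\mathcal P_0=\{0\}$.

Let $S$ be multiplication by $(\zeta-\rho)/(1-\rho\zeta)$. This multiplier has modulus one on the unit circle, so $S^{\mathsf T}S=I$. The unit vector $e(\zeta)=c_0/(1-\rho\zeta)$ satisfies $\langle e,a\rangle=c_0\,a(\rho)$, so $S^{\mathsf T}e=0$. Consequently the vectors $S^je$, $j\ge0$, are orthonormal.

Put
$$\nu=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\in\Big[\frac16,1\Big),\qquad c=\sqrt{\frac\nu{1-\nu}}.$$
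Then $\sigma^2/4=\nu/(1-\nu)^2\ge c^2$. Define $A:\mathbb R\times\ell^2\to\ell^2$ by
$$A(\xi,a)=c\xi e+\tfrac\sigma2(I-S)a.$$
Since $e\perp Sa$, we have $\|c\xi e-\frac\sigma2Sa\|\le\frac\sigma2\|(\xi,a)\|$. Therefore $\|A\|\le\sigma$.

The operator has two further properties.

- **(P1)** $A^{\mathsf T}\mathcal P_t\subseteq\mathbb R\times\mathcal P_t$. This holds because $S$ is lower triangular.
- **(P2)** If $x\in\mathbb R\times\mathcal P_t$, then $(Ax)_{j+1}=\rho(Ax)_j$ for all $j\ge t$. This holds because $(1-\rho\zeta)\,(Ax)(\zeta)$ is a polynomial of degree at most $t$.

**Step 2: the solution decays slowly.** Let $b=(1,0)\in\mathbb R\times\ell^2$, and let $y_\infty$ solve $(I+AA^{\mathsf T})y=Ab=ce$.

The vector $u=\sum_{j\ge0}\nu^jS^je$ satisfies $\langle e,u\rangle=1$, $S^{\mathsf T}u=\nu u$ and $u=e+\nu Su$. Hence
$$(I+AA^{\mathsf T})u=u+c^2e+\frac\nu{1-\nu}(I-S)u=\frac{1+\nu}{1-\nu}\,e.$$
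So $y_\infty=c\frac{1-\nu}{1+\nu}u$. Since $\|u\|^2=1/(1-\nu^2)$,
$$\|y_\infty\|^2=\frac\nu{(1+\nu)^3}\ge\frac{36}{343}>0.104.$$

Solving $u=e+\nu Su$ as a power series gives
$$u(\zeta)=\frac{c_0}{(1+\nu\rho)(1-\lambda\zeta)},\qquad\lambda=\frac{\nu+\rho}{1+\nu\rho}.$$
Thus $\operatorname{dist}(y_\infty,\mathcal P_T)=\lambda^T\|y_\infty\|$. Moreover,
$$\log\frac1\lambda\le\frac1\lambda-1=\frac{(1-\nu)(1-\rho)}{\nu+\rho}\le\frac{2(1-\epsilon)}{\sqrt\kappa-1}\le\frac{5(1-\epsilon)}\sigma.\tag{14}$$

Let $A_N:\mathbb R\times\mathcal P_N\to\mathcal P_N$ be $A$ followed by truncation, and let $y_N$ solve $(I+A_NA_N^{\mathsf T})y=A_Nb$. By (P1), $A_N^{\mathsf T}=A^{\mathsf T}$ on $\mathcal P_N$. So $y_N$ is the projection of $y_\infty$ onto $\mathcal P_N$ in the equivalent norm induced by $I+AA^{\mathsf T}$. It follows that $y_N\to y_\infty$. Fix $N>T$ with
$$\operatorname{dist}(y_N,\mathcal P_T)^2\ge0.104\,\lambda^{2T}.\tag{15}$$

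**Step 3: copies and rotations.** Fix a large integer $K$ and a unit vector $h\in\mathbb R^K$. For matrices $X\in\mathbb R^{(N+1)\times K}$ and $Y\in\mathbb R^{N\times K}$, with the Frobenius inner product, let
$$\tilde f(X,Y)=\tfrac12\|X-bh^{\mathsf T}\|^2+\langle A_NX,Y\rangle-\tfrac12\|Y\|^2.$$
This function lies in $\mathcal F_\sigma$ and has $G(0)=1/2$. Its best responses are $bh^{\mathsf T}-A_N^{\mathsf T}Y$ and $A_NX$. The second component of its saddle point is $y_Nh^{\mathsf T}$.

The algorithm is run on $f(x,y)=\tilde f(O_xx,O_yy)$, where $O_x$ and $O_y$ are independent, uniformly random orthogonal maps.

We maintain a counter $t$, initially $0$, and a subspace $L\subseteq\mathbb R^K$, initially $\{0\}$. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and let $h_L=\Pi h$. Define
$$\begin{aligned}\mathcal U&=\{X:\ X\Pi=ah_L^{\mathsf T}\text{ for some }a\in\mathbb R\times\mathcal P_t\},\\ \mathcal V&=\{Y:\ Y\Pi=ah_L^{\mathsf T}\text{ for some }a\in\mathcal P_t\}.\end{aligned}$$
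Both spaces grow with $t$ and $L$.

The algorithm submits at most $J=3T+2T'+2$ vectors, counting arguments, starting points, proximal centers and the output. Whenever it submits one, take the component of its rotated image orthogonal to $\mathcal U$ or $\mathcal V$, as appropriate, and add the rows of that component to $L$. The image then lies in the enlarged $\mathcal U$ or $\mathcal V$. Throughout the run, $\dim L\le J(N+1)$.

**Step 4: the oracle.** We describe the answers in rotated coordinates, after $L$ has been updated.

For a call in the first variable, the exact minimizer lies in $\mathcal U$ by (P1), with or without a proximal term. The oracle returns it.

For a call in the second variable, the minimizer is $\hat Y=(A_NX+\mu Y_0)/(1+\mu)$, with $X\in\mathcal U$ and proximal center $Y_0\in\mathcal V$. By (P2), $\hat Y\Pi=ah_L^{\mathsf T}$ for a vector $a$ with $a_{j+1}=\rho a_j$ for $t\le j<N-1$. The oracle returns
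$$Y'=\hat Y(I-\Pi)+(a_0,\dots,a_t,0,\dots,0)^{\mathsf T}h_L^{\mathsf T}.$$
Its error satisfies
$$\|Y'-\hat Y\|^2=\|h_L\|^2\sum_{j>t}a_j^2\le\epsilon\|h_L\|^2\sum_{j\ge t}a_j^2=\epsilon\operatorname{dist}(\hat Y,\mathcal V)^2.$$
The starting point lies in $\mathcal V$, so (D) holds. The Hessian of the subproblem is a multiple of $I$, so (V) holds too. We then increase $t$ by one, which places $Y'$ in $\mathcal V$.

At the end, $t\le T$ and the second component of the rotated output lies in $\mathcal V$. Multiplying its error by $\Pi$ on the right and using (15) gives
$$\|z-z^*\|^2\ge0.104\,\|h_L\|^2\lambda^{2T}.\tag{16}$$

**Step 5: $\|h_L\|$ stays close to one.** Fix the algorithm's random seed and expose the rotations gradually. At each submission, expose the image of the submitted vector. After each enlargement, expose $O_x^{-1}$ on $\mathcal U$ and $O_y^{-1}$ on $\mathcal V$. These data determine all oracle answers and all values of $f$ seen so far, and hence the next submission.

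By invariance of the Haar measure, the rotations are conditionally uniform among the orthogonal maps consistent with the exposed data. The component taken in Step 3 is therefore either zero or uniform on a sphere in $\mathcal U^\perp$ or $\mathcal V^\perp$. In the latter case, its row space is distributed as that of a standard Gaussian element of the same space.

Such a Gaussian element has $n'\le N+1$ independent rows. The first $i$ rows are standard Gaussian in $L^\perp\cap h_L^\perp$, where $i=t+1$ for $\mathcal U$ and $i=t$ for $\mathcal V$. The other rows are standard Gaussian in $L^\perp$.

Condition on the first $i$ rows. Their orthogonal complement within $L^\perp$ contains $h_L$ and has dimension $\dim L^\perp-i$. The projections of the other rows span a uniformly random subspace of this complement, of dimension $n'-i$. The expected decrease of $\|h_L\|^2$ is thus
$$\frac{n'-i}{\dim L^\perp-i}\,\|h_L\|^2\le\frac{N+1}{K-J(N+1)}.$$

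Summing over the submissions, the final subspace satisfies
$$\mathbb E\big[1-\|h_L\|^2\big]\le\frac{J(N+1)}{K-J(N+1)}.$$
Choose $K\ge10^4J(N+1)$. Markov's inequality then gives $\|h_L\|^2\ge0.97$ with probability at least $0.99$. On this event, (16) gives $\|z-z^*\|^2\ge\lambda^{2T}/10$.

By averaging, some fixed pair $O_x,O_y$ achieves this with probability at least $0.99$ over the seed alone. The theorem follows from (3), (14) and $G(0)=1/2$. $\square$

### A.4 Proof of Theorem 4

If $\eta\le1/(20\sigma)$, then Theorem 2(a) and (7) give
$$F(p)\le G(p)\le2e^{-2}G(z)\le\tfrac{32}{15}e^{-2}F(z)\le F(z)/2,$$
and the trial is accepted. So rejections occur only when $\eta>1/(20\sigma)$, and $\eta>1/(40\sigma)$ throughout.

A trial applies $M^k$ exactly $2/\eta+1\le2.05/\eta$ times. The bounds for the rejected trials form a geometric series with sum at most $82\sigma$. Each accepted trial costs at most $82\sigma$ applications. Including the initial estimate, the number of oracle calls up to the $j$-th acceptance is at most
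$$2k\big(1+82\sigma(j+1)\big)\le166k\sigma(j+1).$$
At that point $F(z)\le2^{-j}F(z_0)$, and (7) gives the bound on $G(z)$. $\square$
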